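# Reed–Solomon Codes of Rate 5/6 with a (0,1) Basis, and Coin Weighing with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

There are $n$ coins with arbitrary unknown real weights, and a scale reports the total weight of any subset. If $e_1$ reports may be wrong and $e_2$ may be missing, at least $n+2e_1+e_2$ weighings are needed to find all the weights.

We give a deterministic non-adaptive algorithm that meets this bound exactly when $2e_1+e_2\le n/5-4$ and $n=\lfloor(5p+1)/6\rfloor$ for a prime $p$. For every other $n$, in the same noise range, it makes $O(n^{0.525})$ additional weighings. Thus almost one twelfth of the answers may be wrong, by arbitrary amounts. For rational answers the algorithm runs in polynomial time.

The algorithm rests on an algebraic fact. For every prime $p\ge17$, a Reed–Solomon code over $\mathbb Z_p$ of length $p-3$ and dimension $\lfloor(5p+1)/6\rfloor$ has a basis of $(0,1)$-vectors. This gives explicit $(0,1)$-matrices, with aspect ratio tending to $6/5$, that have no vanishing maximal minor.

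We also treat hidden vectors with a prescribed large constant fraction of non-zero entries, and matrices over larger alphabets.

## 1 Introduction

In a coin weighing problem an algorithm must identify a hidden vector $v\in\mathbb R^n$ from the answers to queries
$$Q(x)=v^Tx,\qquad x\in\{0,1\}^n.$$
We use the noise model of Bshouty and Mazzawi [5]. An adversary may replace up to $e_1$ answers by arbitrary numbers (*errors*) and withhold up to $e_2$ answers (*erasures*). An algorithm is *non-adaptive* if its queries are fixed beforehand, in which case they form the rows of a matrix.

We write $\mathrm{coin}_{\mathbb R}(n,m)$ for the problem in which $v$ has at most $m\ge1$ non-zero entries, and $\mathrm{coin}_{\mathbb R}(n)$ for the case $m=n$.

For $(0,1)$ hidden vectors, [5] gives a polynomial time algorithm with $O(n/(\epsilon\log n))$ queries that withstands about $n^{1-\epsilon}$ errors. A constant fraction of errors was later treated by Bshouty [4] and by Erdoğan, Maringer and Polyanskii [8]. For real hidden vectors, [5] proves non-constructively that the optimal order of queries is compatible with 11 percent noise.

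Here we ask for the exact cost of noise when the weights are real. The Singleton bound says that $\mathrm{coin}_{\mathbb R}(n)$ requires
$$n+2e_1+e_2$$
queries. A $k\times n$ query matrix attains this bound only if all its $n\times n$ minors are non-zero. We call such a matrix *MDS*. Earlier work offers three kinds of matrices.

* **Explicit MDS matrices with large entries.** Konyagin and Sudakov [12] obtain integer MDS matrices from Vandermonde matrices modulo a prime, and Ryutin [15] gives a recovery algorithm for them. Their entries grow with the dimension, so their rows are not weighings.

* **Random MDS matrices with small entries.** Fukshansky, Needell and Sudakov [9] obtain $k=1.2938n$ with entries $0,\pm1$ by a union bound, and they ask for an explicit construction. With the sharp singularity exponents of [17, 10], the same argument gives $1.2938n$ for entries $0,1$ and about $1.64n$ for entries $0,\pm1$. Karingula and Lovett [11] treat larger entries. These arguments supply neither a specific matrix nor an efficient way to correct errors.

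* **Efficiently decodable matrices with more rows.** Lemma 9 of [5] turns a binary code into a query matrix. By sphere packing, this costs at least $e_1\log_2(k/e_1)$ additional queries. The guarantees for linear programming decoding [6] have redundancy of the same order. Writing check symbols in binary, as in [8, 14], costs about $2\log_2 n$ queries per error.

We construct matrices that are explicit, MDS, efficiently decodable and $(0,1)$-valued. To our knowledge, no explicit $(0,1)$ MDS family with $k\ge(1+\Omega(1))n$ was known, even without a decoder.

For a prime $p$, put
$$n_p=\left\lfloor\frac{5p+1}{6}\right\rfloor .$$

**Theorem 1.** *Let $p\ge17$ be a prime. The polynomials of degree less than $n_p$ over $\mathbb Z_p$ have a basis, containing the constant $1$, whose members take only the values $0$ and $1$ on $\mathbb Z_p\setminus\{0,1,2\}$. Their table of values is a $(p-3)\times n_p$ MDS $(0,1)$-matrix. It can be computed deterministically in time polynomial in $p$.*

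Counting suggests the opposite. A random code over $\mathbb Z_p$ with this redundancy has about $2^pp^{-p/6}$ non-zero $(0,1)$-words in expectation, which is essentially none. Our basis comes from one special function: the Legendre symbol, with its sign reversed outside the value set of the cubic $y(y-3)^2$.

The closest work we know on such functions is by Biró [2]. He showed that, apart from some exceptional cases, a polynomial with two values on $\mathbb Z_p\setminus\{0\}$ has degree at least $3(p-1)/4$.

Let $n^*$ be the least number $n_p\ge n$ with $p\ge17$ prime. Let $n^\circ$ be the least number $(p+1)/2\ge n$ with $p$ an odd prime. Both are $n+O(n^{0.525})$.

We call a deterministic non-adaptive algorithm *efficient* if it has the following three properties.

1. Its queries are computed in time polynomial in $n$.
2. The noisy answers determine every real hidden vector allowed by the problem.
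3. When the answers are rational, it finds the hidden vector in time polynomial in $n$ and their bit length.

**Theorem 2.** *If $2e_1+e_2\le n/5-4$, then $\mathrm{coin}_{\mathbb R}(n)$ with $e_1$ errors and $e_2$ erasures has an efficient algorithm with*
$$n^*+2e_1+e_2$$
*queries. When $n=n^*$, no deterministic algorithm uses fewer queries in the worst case, even if it is adaptive.*

Corollary 1 in Section 4.2 covers the larger range $2e_1+e_2<n$, at four queries per error. The transpose of our matrix gives a $(0,1)$ form of Prony's method.

**Theorem 3.** *If $2m\le n\le12m/5-4$, then noiseless $\mathrm{coin}_{\mathbb R}(n,m)$ has an efficient algorithm with $(2m)^*$ queries. Every deterministic non-adaptive algorithm needs at least $2m$.*

A *signed query* has coefficients in $\{-1,0,1\}$. It models a two-pan scale that displays the difference between the pans. With signed queries we can handle sparsity and noise together.

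**Theorem 4.** *Let $\sigma=\min(2m,n)$. If $n<2\sigma$ and $2e_1+e_2<\sigma$, then $\mathrm{coin}_{\mathbb R}(n,m)$ with $e_1$ errors and $e_2$ erasures has an efficient algorithm with $\sigma^\circ+2e_1+e_2$ signed queries. Every deterministic non-adaptive algorithm needs at least $\sigma+2e_1+e_2$.*

Theorem 4 uses the case $q=2$ of the next statement.

**Theorem 5.** *Let $q\ge2$, let $p\equiv1\pmod q$ be a prime, and let $s=(p-1)/q+1$. There is an explicit $p\times p$ integer matrix with $q+1$ distinct entries whose $s\times s$ minors are all non-zero. For $q=2$ its entries are $0,\pm1$. For every $q$ they may be replaced by $0$ and the complex $q$th roots of unity. If $s>(q-1)^2$, every $p\times s$ MDS matrix has at least $q$ distinct entries.*

Theorem 5 is much easier than Theorem 1. It follows from a classical Vandermonde factorization, familiar from work on Paley matrices and Legendre symbol determinants [3, 16]. For $q=2$ each column has just one zero, but deleting the rows that contain these zeros uses up all the redundancy. This is the obstacle that Theorem 1 overcomes.

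The constant $1/5$ in Theorem 2 may not be best possible. Appendix A shows that no constant above $1$ is possible for non-adaptive algorithms. Our construction does not cover the interval between them, and it attains the lower bound exactly only for the stated values of $n$.

### 1.1 Applications

*Signature codes.* Suppose that $n$ synchronized users share an adder channel. Each user multiplies an on–off signature by a real amplitude, which may represent data or an unknown channel gain. The columns in Theorem 2 are signatures of length $n^*+2e_1+e_2$. In the noise range of that theorem, the receiver recovers all the amplitudes despite $e_1$ impulses of any size and $e_2$ lost symbols. For $n=n^*$ no shorter signatures exist.

*Integer sparse recovery.* For $s=(p+1)/2$, Theorem 5 gives explicit $s\times(2s-1)$ matrices with entries $0,\pm1$ in which every $s$ columns are independent. For these sizes it answers the request in [9] for an explicit matrix with $1.2938s$ columns. The companion question in [9], on larger bounded integer entries, is not answered here, because our integer entries grow with $p$ when $q\ge3$.

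*General position.* Delete the constant column in Theorem 1. The rows are then $p-3=(6/5-o(1))d$ explicit vertices of the cube $\{0,1\}^d$, where $d=n_p-1$, and no $d+1$ of them lie on a hyperplane.

## 2 Preliminaries

We write $wt(v)$ for the number of non-zero entries of $v$. The field with $p$ elements is $\mathbb Z_p$, and $\mathbb Z_p^\times=\mathbb Z_p\setminus\{0\}$. For odd $p$, put $h=(p-1)/2$. The Legendre symbol $\chi:\mathbb Z_p\to\{-1,0,1\}$ satisfies $\chi(x)\equiv x^h\pmod p$.

For $i\ge1$ we have, in $\mathbb Z_p$,
$$\sum_{y\in\mathbb Z_p}y^i=\begin{cases}-1&\text{if }(p-1)\mid i,\\0&\text{otherwise.}\end{cases}\tag{1}$$
Every function $F:\mathbb Z_p^\times\to\mathbb Z_p$ is given by a unique polynomial of degree at most $p-2$. By (1), for $1\le j\le p-1$ its coefficient of $x^{p-1-j}$ is
$$-\sum_{x\ne0}F(x)x^j.\tag{2}$$

We use two known results. The first is Reed–Solomon decoding, in its evaluation form and its syndrome form.

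**Lemma 6.** *[13] Let $a_1,\dots,a_k\in\mathbb Z_p$ be distinct. The following tasks have unique solutions, which can be found deterministically in time polynomial in $p$.*

1. *Given the values at $a_1,\dots,a_k$ of a polynomial of degree less than $s$, with at most $t$ of them wrong and $k\ge s+2t$, find the polynomial.*
2. *Given the sums $\sum_iu_ia_i^j$ for $0\le j<s$, where $u\in\mathbb Z_p^k$, $wt(u)\le m$ and $s\ge\min(2m,k)$, find $u$. Here $0^0=1$.*

**Lemma 7.** *[1] For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime.*

Lemma 7 gives the estimates for $n^*$ and $n^\circ$ stated above. The next lemma is the usual Singleton argument.

**Lemma 8.** *Suppose that the queries have integer coefficients and that there are $e_1$ errors and $e_2$ erasures. Put $r=2e_1+e_2$.*

1. *Every deterministic algorithm for $\mathrm{coin}_{\mathbb R}(n)$ needs $n+r$ queries in the worst case.*
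2. *Every deterministic non-adaptive algorithm for $\mathrm{coin}_{\mathbb R}(n,m)$ needs $\min(2m,n)+r$ queries.*

*Proof.* For part 1, suppose that $n+r-1$ queries always suffice. By padding, assume that exactly this many are made. The adversary erases the first $e_2$ answers and returns $0$ to the next $n-1$ queries. Some non-zero rational vector $v$ is orthogonal to those $n-1$ queries. Of the last $2e_1$ queries, the adversary answers half according to $0$ and half according to $v$. Both hidden vectors are consistent with the transcript.

For part 2, put $\sigma=\min(2m,n)$ and suppose that there are fewer than $\sigma+r$ queries. Some non-zero vector $z$, supported on the first $\sigma$ coordinates, is orthogonal to all but at most $r$ of them. Write $z=v-v'$ with $wt(v),wt(v')\le m$. The correct answers for $v$ and $v'$ differ in at most $r$ places. The adversary erases up to $e_2$ of these places and divides the rest between $v$ and $v'$, at most $e_1$ to each. □

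## 3 Explicit Matrices

This section proves Theorems 1 and 5. In Sections 3.1 and 3.2, $p\ge17$ is a prime.

### 3.1 A Two-Valued Polynomial of Small Degree

Define
$$\varphi(y)=y(y-3)^2,\qquad R(x)=|\{y\in\mathbb Z_p:\varphi(y)=x\}|.$$
For $x\in\mathbb Z_p^\times$, let
$$w(x)=\begin{cases}\chi(x)&\text{if }R(x)>0,\\-\chi(x)&\text{if }R(x)=0.\end{cases}$$
The function $w$ takes only the values $\pm1$. We first express it in terms of functions whose coefficients can be computed.

**Lemma 9.** *For every $x\in\mathbb Z_p^\times$, the following identity holds in the integers:*
$$3w(x)=2\chi(x)R(x)-\chi(x)-2\chi(3(4-x)).\tag{3}$$

*Proof.* The substitution $y=u+2$ turns $\varphi(y)-x$ into $u^3-3u+2-x$. Its discriminant is
$$\Delta=108-27(2-x)^2=27x(4-x).$$

Suppose that $x\ne0,4$. The cubic has three distinct roots in an algebraic closure, and the Frobenius map permutes them. It fixes the product of their differences, which is a square root of $\Delta$, exactly when this permutation is even. Hence $R(x)\in\{0,3\}$ if $\chi(\Delta)=1$, and $R(x)=1$ if $\chi(\Delta)=-1$.

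For $x=4$ we have $\varphi(y)-4=(y-1)^2(y-4)$, so $R(4)=2$ and $\chi(\Delta)=0$. The possible cases for $x\ne0$ are therefore these.

| $R(x)$ | $\chi(\Delta)$ | $2R(x)-1-2\chi(\Delta)$ |
|:-:|:-:|:-:|
| $0$ | $1$ | $-3$ |
| $1$ | $-1$ | $3$ |
| $2$ | $0$ | $3$ |
| $3$ | $1$ | $3$ |

The last column multiplied by $\chi(x)$ equals $3w(x)$. Since $\chi(x)\chi(\Delta)=\chi(3(4-x))$ for $x\ne0$, identity (3) follows. □

Let $W(x)=\sum_{i=0}^{p-2}W_ix^i$ be the polynomial over $\mathbb Z_p$ that agrees with $w$ on $\mathbb Z_p^\times$. Put
$$K=2h-\lceil h/3\rceil=\lfloor5h/3\rfloor=n_p-1.$$

**Lemma 10.** *The degree of $W$ is $K$. Moreover, $W_i\ne0$ for every $i$ with $h<i\le K$.*

*Proof.* Let $i=2h-j$ with $1\le j<h$. These are exactly the exponents with $h<i\le p-2$. Modulo $p$, the last two terms of (3) are polynomials of degree $h$, so they do not contribute to $W_i$. By (2),
$$W_i=-\frac23\sum_{x\ne0}\chi(x)R(x)x^j=-\frac23\sum_{y\ne0,3}\chi(\varphi(y))\,\varphi(y)^j.$$
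For $y\ne0,3$ we have $\chi(\varphi(y))=\chi(y)$, which equals $y^h$ in $\mathbb Z_p$. Therefore
$$W_i=-\frac23\sum_{y\in\mathbb Z_p}y^{h+j}(y-3)^{2j},$$
where the added terms $y=0$ and $y=3$ vanish.

Expand the summand in powers of $y$. The exponents lie between $h+j>0$ and $h+3j<4h$. By (1), only the exponent $2h$ can contribute to the sum.

If $3j<h$, that exponent does not occur, and $W_i=0$. If $3j\ge h$, then
$$W_i=\frac23\binom{2j}{h-j}(-3)^{3j-h}.$$
This is non-zero in $\mathbb Z_p$, because $0\le h-j\le2j<p$. Finally, $3j\ge h$ is equivalent to $i\le K$. □

For example, when $p=19$ the function $w$ equals $1$ on $\{1,4,6,7,12,14,16,17,18\}$. These numbers sum to $95=5\cdot19$, and their squares sum to $1311=69\cdot19$. This agrees with $W_{17}=W_{16}=0$.

### 3.2 A (0,1) Basis

For $b\ne0$, the polynomial $W(b(x-c))$ takes values $\pm1$ at every point other than $c$. All $p-1$ choices of $b$ have the same exceptional point. We show that three choices of $c$ are enough to span all polynomials of degree at most $K$.

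**Theorem 1.** *Let $p\ge17$ be a prime. The polynomials of degree less than $n_p$ over $\mathbb Z_p$ have a basis, containing the constant $1$, whose members take only the values $0$ and $1$ on $\mathbb Z_p\setminus\{0,1,2\}$. Their table of values is a $(p-3)\times n_p$ MDS $(0,1)$-matrix. It can be computed deterministically in time polynomial in $p$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $K$. Let $\mathcal U\subseteq\mathcal P$ be the span of
$$W(b(x-c)),\qquad b\in\mathbb Z_p^\times,\quad c\in\{0,1,2\}.$$
For $0\le i\le K$, equation (1) gives
$$\sum_{b\ne0}b^{p-1-i}\,W(b(x-c))=-W_i(x-c)^i.$$
Put $\ell=K-h=\lfloor2h/3\rfloor$. By Lemma 10,
$$(x-c)^{K-j}\in\mathcal U\qquad\text{for }0\le j<\ell,\ c\in\{0,1,2\}.\tag{4}$$

We claim that $\mathcal U=\mathcal P$. Let $\lambda$ be a linear functional on $\mathcal P$ that vanishes on $\mathcal U$, and consider the polynomial
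$$G(z)=\lambda\big((x-z)^K\big)=\sum_{i=0}^K\binom Ki\lambda(x^i)(-z)^{K-i}.$$
The coefficient of $u^j$ in $G(c+u)$ is
$$(-1)^j\binom Kj\lambda\big((x-c)^{K-j}\big).$$
By (4), $G$ vanishes to order at least $\ell$ at each of $0,1,2$.

Since $h\ge8$, we have $2\ell\ge(4h-4)/3>h$. Hence $3\ell>h+\ell=K$, and so $G=0$. As $K<p$, none of the coefficients $\binom Ki$ vanishes in $\mathbb Z_p$. Thus $\lambda=0$, which proves the claim.

It follows that $\mathcal P$ is spanned by the constant $1$ together with the $3(p-1)$ polynomials
$$\frac{1+W(b(x-c))}{2}.$$
All of these take values in $\{0,1\}$ on $E=\mathbb Z_p\setminus\{0,1,2\}$. Gaussian elimination selects from them a basis $f_1=1,f_2,\dots,f_{n_p}$. Tabulating $w$, interpolating $W$ and performing the elimination take time polynomial in $p$.

Define the integer matrix $M_p$ by
$$M_p[x,i]=f_i(x)\in\{0,1\},\qquad x\in E.$$
A non-zero member of $\mathcal P$ has fewer than $n_p$ roots. Therefore every $n_p$ rows of $M_p$ form a matrix that is invertible modulo $p$. Its integer determinant is not divisible by $p$, and in particular is not zero. □

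### 3.3 Larger Alphabets

*Proof of Theorem 5.* For $x,a\in\mathbb Z_p$, let $A[x,a]$ be the integer of least absolute value congruent to $(x-a)^{s-1}$. Since $s-1=(p-1)/q$, the entries represent $0$ and the $q$ elements of order dividing $q$ in $\mathbb Z_p^\times$. For $q=2$ we get $A[x,a]=\chi(x-a)$.

Modulo $p$,
$$A[x,a]=\sum_{j=0}^{s-1}x^{s-1-j}\,(-1)^j\binom{s-1}{j}\,a^j.\tag{5}$$
Up to the order of columns, this writes every $s\times s$ submatrix as a product of a Vandermonde matrix, a diagonal matrix and a transposed Vandermonde matrix. All three are invertible modulo $p$. So every $s\times s$ minor is non-zero.

Now let $g\in\mathbb Z_p^\times$ have order $q$, and let $\zeta$ be a primitive complex $q$th root of unity. Replace each entry congruent to $g^j$ by $\zeta^j$. The ring homomorphism $\mathbb Z[\zeta]\to\mathbb Z_p$ with $\zeta\mapsto g$ sends each new $s\times s$ minor to a non-zero element. Hence the new minors are non-zero too.

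Finally, suppose that $s>(q-1)^2$ and that a $p\times s$ MDS matrix has at most $q-1$ distinct entries. Lemma 12 in Appendix A gives
$$p\le\frac{(q-1)(s-1)^2}{s-q+1}\le q(s-1)=p-1,$$
a contradiction. □

## 4 Polynomial Time Algorithms

Our matrices have Reed–Solomon structure only modulo $p$, whereas the weights and the errors are unbounded. We first show that decoding modulo $p$ is sufficient.

### 4.1 Lifting a Decoder

The next lemma adapts the digit-by-digit decoder of [5, Lemma 9] to an arbitrary prime and to rational data. The same idea underlies Dixon's method for linear systems [7].

Call a pair $(v,e)$ *admissible* if $wt(v)\le m$ and $wt(e)\le t$.

**Lemma 11.** *Let $M$ be an integer $k\times n$ matrix. Suppose that an algorithm $\mathcal D$ recovers every admissible pair over $\mathbb Z_p$ from $Mv+e$.*

1. *Every admissible pair over $\mathbb R$ is determined by $y=Mv+e$.*
2. *If $y$ is rational, the pair can be computed. The number of calls to $\mathcal D$ and the additional running time are polynomial in the bit lengths of $M$, $y$ and $p$.*

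*Proof.* Put $B=[M\mid I_k]$ and $z=(v,e)$, so that $y=Bz$. Call a set of columns of $B$ admissible if it contains at most $m$ columns of $M$ and at most $t$ columns of $I_k$.

A vector supported on the union of two admissible sets is a difference of two admissible vectors. By the assumption on $\mathcal D$, the columns in such a union are independent modulo $p$. They are therefore independent over $\mathbb R$. This proves part 1.

For part 2, clear denominators so that $y$ is integral, and undo this scaling at the end. Let $T$ be the support of $z$. The columns indexed by $T$ contain a $|T|\times|T|$ submatrix whose determinant $D$ is not divisible by $p$. By Cramer's rule, for $i\in T$,
$$z_i=D_i/D,\qquad D_i\in\mathbb Z,\qquad 0<|D_i|\le H:=(kL)^k,$$
where $L\ge1$ bounds the absolute values of the entries of $B$ and $y$. In particular, $z$ can be reduced modulo $p$.

Set $z^{(0)}=z$ and $y^{(0)}=y$. We maintain three properties:

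* $y^{(j)}=Bz^{(j)}$ is a known integer vector;
* $z^{(j)}$ is supported in $T$;
* the denominators of $z^{(j)}$ are coprime to $p$.

Applying $\mathcal D$ to $y^{(j)}\bmod p$ yields the residue $d^{(j)}\in\{0,\dots,p-1\}^{n+k}$ of $z^{(j)}$. Put
$$z^{(j+1)}=\frac{z^{(j)}-d^{(j)}}p,\qquad y^{(j+1)}=\frac{y^{(j)}-Bd^{(j)}}p.$$
The three properties are preserved. The numbers remain of polynomial length, since
$$\|y^{(j+1)}\|_\infty\le\|y^{(j)}\|_\infty/p+(n+k)L.$$

Run $J$ steps, where $J$ is the least integer with $p^J>H$. If $i\in T$ and $d_i^{(j)}=0$ for all $j<J$, then $p^J$ divides $D_i$, which is impossible. Hence $T$ is the union of the supports of $d^{(0)},\dots,d^{(J-1)}$. Once $T$ is known, Gaussian elimination over $\mathbb Q$ finds $z$. □

To apply the lemma it is enough to recover $v$ modulo $p$, because $e=y-Mv$.

### 4.2 Reconstructing Arbitrary Vectors with Noise

**Theorem 2.** *If $2e_1+e_2\le n/5-4$, then $\mathrm{coin}_{\mathbb R}(n)$ with $e_1$ errors and $e_2$ erasures has an efficient algorithm with $n^*+2e_1+e_2$ queries. When $n=n^*$, no deterministic algorithm uses fewer queries in the worst case, even if it is adaptive.*

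*Proof.* Choose the prime $p$ with $n_p=n^*$. Then $p=O(n)$ and $p\ge(6n-1)/5$. Hence
$$p-3-n_p\ge\frac{p-19}{6}\ge\frac{n-16}{5}\ge2e_1+e_2.$$
We may therefore take as our query matrix $M$ the first $n_p+2e_1+e_2$ rows and the first $n$ columns of $M_p$.

Discard the rows whose answers are erased. At least $n_p+2e_1$ rows remain. For $v\in\mathbb Z_p^n$, the entries of $Mv$ in these rows are values, at distinct points, of the polynomial
$$\sum_{i=1}^nv_if_i,$$
which has degree less than $n_p$. Part 1 of Lemma 6 recovers this polynomial despite $e_1$ errors. Since the $f_i$ are independent, we recover $v$ over $\mathbb Z_p$.

Lemma 11, with $m=n$ and $t=e_1$, now gives an efficient algorithm. Optimality for $n=n^*$ is part 1 of Lemma 8. □

At twice the price per error, the fraction of wrong answers can approach $1/6$.

**Corollary 1.** *If $2e_1+e_2<n$, then $\mathrm{coin}_{\mathbb R}(n)$ with $e_1$ errors and $e_2$ erasures has an efficient algorithm with $n^\circ+4e_1+2e_2$ queries from $\{0,1\}^n$.*

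*Proof.* Write $s=n^\circ=(p+1)/2$, and fix $S\subset\mathbb Z_p$ with $|S|=s-1$. Form an integer matrix with rows indexed by $x\in\mathbb Z_p$. Its first column is the constant $2$, and its other columns are $1+\chi(x-a)$ for $a\in S$.

Modulo $p$ these columns are polynomials of degree less than $s$. They are independent: by (5), the non-constant coefficients of the last $s-1$ polynomials form a Vandermonde matrix, up to non-zero scalars. Keep the first $n$ columns.

Each of the $s$ rows outside $S$ is twice a $(0,1)$-vector, so it costs one query. Each row in $S$ is a sum of two $(0,1)$-vectors, so it costs two. Use all the rows outside $S$ and $2e_1+e_2$ rows in $S$. Regard a row as erased if any of its queries is erased.

At most $e_2$ rows are erased, and at most $e_1$ of the others are wrong. Lemmas 6 and 11 apply as before. □

### 4.3 Reconstructing Vectors of Bounded Weight

*Proof of Theorem 3.* Choose the prime $p$ with $n_p=(2m)^*$. Then $p\ge(12m-1)/5$, so $n\le p-3$. Label the coins by $n$ distinct points of $\mathbb Z_p\setminus\{0,1,2\}$. For $1\le i\le n_p$, the $i$th query contains the coins $x$ with $f_i(x)=1$.

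Over $\mathbb Z_p$ the answers are $\sum_xv_xf_i(x)$. Each monomial $x^j$ with $j<n_p$ is a known combination of the $f_i$. The answers therefore give all the sums $\sum_xv_xx^j$ with $j<n_p$.

Since $n_p\ge2m$, part 2 of Lemma 6 recovers $v$ over $\mathbb Z_p$. Apply Lemma 11 with $t=0$. The lower bound is part 2 of Lemma 8. □

The two bounds in Theorem 3 coincide infinitely often, because $n_p$ is even when $p\equiv7\pmod{12}$.

*Proof of Theorem 4.* Write $s=\sigma^\circ=(p+1)/2$ and $k=s+2e_1+e_2$. The hypotheses give $n\le p$ and $k\le p$. Use any $k\times n$ submatrix of $(\chi(x-a))_{x,a\in\mathbb Z_p}$, and discard the erased rows.

By (5), the correct answers for $v\in\mathbb Z_p^n$ are values of the polynomial
$$\sum_{j=0}^{s-1}(-1)^j\binom{s-1}{j}\Big(\sum_av_aa^j\Big)x^{s-1-j}.$$
At least $s+2e_1$ values remain, so part 1 of Lemma 6 recovers this polynomial. The binomial coefficients are non-zero modulo $p$, so we obtain $\sum_av_aa^j$ for all $j<s$.

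Since $s\ge\min(2m,n)$, part 2 of Lemma 6 recovers $v$ over $\mathbb Z_p$. Apply Lemma 11 with $t=e_1$. The lower bound is again part 2 of Lemma 8. □

## Appendix A

We record two limitations. The first is the Plotkin argument, which is applied to weighing matrices in [4, 8].

**Lemma 12.** *If a $k\times s$ MDS matrix has at most $Q$ distinct entries and $Q<s$, then*
$$k\le\frac{Q(s-1)^2}{s-Q}.$$

*Proof.* Two columns agree in at most $s-1$ rows, since otherwise some maximal minor vanishes. By convexity, each row contains at least $s(s-Q)/(2Q)$ pairs of equal entries. Hence
$$k\,\frac{s(s-Q)}{2Q}\le(s-1)\binom s2.\qquad\square$$

For $Q=2$ and $s\ge5$ this gives $k\le2s$. By the argument for part 2 of Lemma 8, a non-adaptive algorithm with exactly $n+2e_1+e_2$ queries has an MDS matrix. So for $n\ge5$ and $(0,1)$ queries, such an algorithm can exist only if $2e_1+e_2\le n$.

The second limitation follows from a standard cyclotomic norm argument. It shows that, among ordinary Reed–Solomon codes of length $p$, no bounded integer alphabet improves asymptotically on the rate $1/2$ obtained with $0,\pm1$.

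**Lemma 13.** *Let $p$ be an odd prime, and let $f:\mathbb Z_p\to\mathbb Z$ be non-constant with $|f|\le B$. If $f$ agrees modulo $p$ with a polynomial of degree at most $d$, where $0\le d\le p-2$, then*
$$d\ge\frac{p-1}{2}\big(1-\log_p(2B^2)\big).$$

*Proof.* Let $\zeta$ be a primitive complex $p$th root of unity, and put $F(z)=\sum_{x=0}^{p-1}f(x)z^x$. Since $f$ is non-constant, $F(\zeta)\ne0$.

The coefficient of $u^j$ in $F(1+u)$ is $\sum_xf(x)\binom xj$. For $j<p-1-d$ it is divisible by $p$, because a polynomial of degree less than $p-1$ sums to zero over $\mathbb Z_p$.

In $\mathbb Z[\zeta]$, the element $(\zeta-1)^{p-1}$ divides $p$. It follows that $(\zeta-1)^{p-1-d}$ divides $F(\zeta)$. Taking norms gives
$$\prod_{a=1}^{p-1}|F(\zeta^a)|\ge p^{p-1-d}.$$

By Parseval's identity, $\sum_{a=1}^{p-1}|F(\zeta^a)|^2\le p^2B^2$. The arithmetic–geometric mean inequality then bounds the same product above by $(2pB^2)^{(p-1)/2}$. Comparing the two bounds proves the lemma. □
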